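\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\ii{\mathrm{i}}
\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{Approximations of every order for LRU cache performance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fricker, Robert and Roberts explained the success of the Che approximation for the hit rates of an LRU cache and showed it to be asymptotically valid for Zipf popularity, without quantifying its error. We prove that, under the independent reference model, the approximation is the first term of an explicit series. The remainder is bounded uniformly over objects and popularity laws whenever a single computable parameter is small enough. For Zipf popularity and a cache holding a fixed fraction of $N$ objects, the largest error after $r$ corrections has exact order $N^{-r-1}$, and a suitable truncation has error exponentially small in $N$. These upper bounds extend to a class of stationary non-Poisson streams. Finally, for independent references with any popularity law, all hit rates can be computed to within $\varepsilon$ from three solutions of the Che equation and $O(N\log^4(1/\varepsilon))$ real operations.
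\end{abstract}

\maketitle

\section{Introduction}

The standard tool for dimensioning a cache under least recently used (LRU) replacement is the formula of Che, Tung and Wang \cite{CTW}. Suppose the cache holds $C$ of $N$ objects and requests are independent, object $n$ having popularity $q(n)$. The ``Che approximation'' of its hit rate $h(n)$ is
\[
h_0(n)=1-e^{-q(n)t_C},\qquad\text{where}\qquad \sum_{i=1}^N\bigl(1-e^{-q(i)t_C}\bigr)=C.
\]

Fricker, Robert and Roberts \cite{FRR} traced the accuracy of this formula to the nearly Gaussian distribution of the number of distinct objects requested in an interval. For Zipf popularity and $C=\lfloor\delta N\rfloor$, $0<\delta<1$, they proved a central limit theorem for the time needed to see $C$ distinct objects and deduced that the approximation is asymptotically valid. They gave no bound on its error.

Our aim is to identify this error to all orders, so that it can be removed. We define explicit approximations $h_1,h_2,\ldots$ that use the same root $t_C$, and prove that
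\[
\max_n|h(n)-h_r(n)|\le \bigl(K_0(r+1)\eta\bigr)^{r+1}\qquad\text{whenever } K_0(r+1)\eta\le1.
\]
Here $K_0$ is an absolute constant. The parameter $\eta$ is explicit and at most $\sigma^{-2}\log^2(2eC/\sigma^2)$, where $\sigma^2$ is the variance of the number of distinct objects requested in time $t_C$. For a Zipf law, $\eta=O(1/d)$ with $d=\min(C,N-C)$, and taking $r$ proportional to $d$ makes the error exponentially small in $d$. In the regime of \cite{FRR}, the error of $h_r$ has exact order $N^{-r-1}$ for every fixed $r$.

The bound is not informative when $\sigma$ stays bounded, as it does for geometric popularity. We therefore give a second approximation that attains any accuracy $\varepsilon$ for every popularity law. It needs three roots of the Che equation and $O(\log^4(1/\varepsilon))$ real operations per object, whatever the cache size and the spread of the popularities.

\medskip
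\noindent\emph{Related work}

The approximation goes back to Fagin \cite{Fagin} and, in the equivalent setting of successive sampling, to Ros\'en \cite{Rosen}. Hasslinger \emph{et al.} \cite{Hass} report numerical evaluations of its error. The closest theorem we know is that of Jiang, Nain and Towsley \cite{JNT}. For independent stationary request streams, under regularity conditions on the streams, the popularities and the cache size, they bound the error of $h_0$ by $O(\sqrt{\log C/C})$ and suggest that convergence may be faster. Our results cover fewer request processes but give higher orders of accuracy.

Higher order expansions are known for neighbouring models. Arratia, Goldstein and Langholz \cite{AGL} expand the distribution of a sum of independent Bernoulli variables to any order and apply this to rejective sampling, whose law differs from that of an LRU cache. Allmeier and Gast \cite{AG} correct mean field approximations of heterogeneous systems so that the error falls from $O(1/N)$ to $O(1/N^2)$.

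Exact integral formulas for LRU are due to Flajolet, Gardy and Thimonier \cite{FGT}. Fellows \cite{Fellows} and Inariba \cite{Inariba} have recently evaluated such integrals to high numerical precision. The first uses either convolutions of cost quadratic in $C$ or a numerically validated Edgeworth approximation. The second uses a grid set for a bounded ratio of popularities. Like Fellows, we integrate over a window defined by the mean and variance. We also borrow from Diakonikolas, Kane and Stewart \cite{DKS} the observation that a Bernoulli sum is described by few Fourier coefficients. The contribution of our second approximation is a guarantee of cost and accuracy that is uniform over all popularity laws.

\medskip
Section \ref{sec:model} fixes the traffic model and Section \ref{sec:series} defines the corrections. Their accuracy is established in Section \ref{sec:why}. Section \ref{sec:zipf} treats Zipf popularity, including non-Poisson requests, and Section \ref{sec:any} presents the approximation for arbitrary popularity.

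\section{Traffic model}\label{sec:model}

\subsection{The independent reference model}
Except in Section \ref{sec:stationary}, requests for the objects form independent Poisson processes of rates $q(n)>0$, $1\le n\le N$. The cache size is an integer with $1\le C<N$. In equilibrium, the times $\tau_i$ since the last request for each object are independent, with distribution functions $F_i(t)=1-e^{-q(i)t}$. Let
\[
X(t)=\sum_{i}\ind{\tau_i\le t},\qquad X_n(t)=\sum_{i\ne n}\ind{\tau_i\le t}.
\]
Object $n$ is absent from the cache exactly when $X_n(\tau_n)\ge C$. Hence
\begin{equation}\label{eq:exact}
1-h(n)=\int_0^\infty \P(X_n(t)\ge C)\,q(n)e^{-q(n)t}\,dt.
\end{equation}

\subsection{Characteristic times}
The mean and variance of $X(t)$ are
\[
m(t)=\sum_iF_i(t),\qquad \sigma(t)^2=\sum_iF_i(t)(1-F_i(t)).
\]
For real $y\in(0,N)$, let $t_y$ be the root of the Che equation $m(t)=y$, and write $\sigma=\sigma(t_C)$. We have
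\begin{equation}\label{eq:var}
\begin{gathered}
\sigma^2\le\min(C,N-C),\qquad |\sigma(t)^2-\sigma(u)^2|\le|m(t)-m(u)|,\\
\sigma(t)^2=m(2t)-m(t).
\end{gathered}
\end{equation}
All three relations follow by termwise comparison. The last is Lemma 1 of \cite{FRR}.

Throughout, $K\ge1$ denotes a constant that may change from line to line. It is absolute unless stated otherwise, as are the constants implied by $O(\cdot)$.

\section{Correcting the Che approximation}\label{sec:series}

\subsection{A series for the hit rates}
We use the cache size $y$, rather than time, as the variable. Put
\[
p_i(y)=F_i(t_y),\qquad g_n(y)=e^{-q(n)t_y},
\]
and define coefficients $b_k(y)$, which also depend on $n$, by
\begin{equation}\label{eq:Psi}
\Psi_n(s,y)=\frac{s\,e^{-sy}}{1-e^{-s}}\prod_{i\ne n}\bigl(1+(e^s-1)p_i(y)\bigr)=\sum_{k\ge0}b_k(y)s^k .
\end{equation}
The \emph{approximation of order $r$} is
\begin{equation}\label{eq:hr}
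\begin{gathered}
h_r(n)=1-g_n(C)+\sum_{k=1}^{2r}c_k(n),\\
c_k(n)=(-1)^{k-1}\frac{d^{k-1}}{dy^{k-1}}\bigl[g_n'(y)b_k(y)\bigr]_{y=C}.
\end{gathered}
\end{equation}
The form of (\ref{eq:hr}) is suggested by applying Lagrange's inversion formula, formally, to the random equation $X_n(t_y)=C$. The Euler--Maclaurin factor $s/(1-e^{-s})$ accounts for $X_n$ being an integer.

Write $x_i=q(i)t_C$. On carrying out the differentiations, $h_r(n)$ becomes a polynomial in $x_n$ and $e^{-x_n}$. Its coefficients are determined by the sums $\sum_i x_i^je^{-lx_i}$ with $j,l\le2r$, which one further pass through the catalogue provides.

\subsection{The small parameter}
Note that $m'(t_C)$ is the total miss rate predicted by the Che approximation. Define
\[
A=t_Cm'(t_C),\qquad \ell=1+\log\frac{m'(t_C/2)}{m'(t_C)},\qquad
\Lambda=\min\Bigl(\sigma^2,\frac A\ell\Bigr),\qquad \eta=\frac{\sigma^2}{\Lambda^2}.
\]
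Thus $\sqrt\eta$ compares the fluctuation $\sigma$ of $X(t_C)$ with a range $\Lambda$ of cache sizes over which the model varies smoothly.

We have $A=\sum_ix_ie^{-x_i}\ge\sigma^2$ and, by concavity, $t_Cm'(t_C/2)\le2m(t_C/2)\le2C$. Therefore, for every popularity law,
\begin{equation}\label{eq:eta}
\frac1{\sigma^2}\le\frac1\Lambda\le\eta\le\frac{\ell^2}{\sigma^2}\le\frac{\log^2(2eC/\sigma^2)}{\sigma^2}.
\end{equation}

\section{Why the corrections work}\label{sec:why}

\subsection{Preliminary results}
Two lemmas control the model at complex cache sizes.

\begin{lemma}\label{lem:disc}
The functions $t_y$, $p_i(y)$ and $g_n(y)$ extend holomorphically to the disc $|y-C|<\Lambda/10$. There $|t_y/t_C-1|\le1/5$, $|p_i(y)|\le2$, $|g_n(y)|\le1$ and
\[
\sum_ip_i(y)=y,\qquad \sum_i|p_i(y)-p_i(C)|\le3|y-C|.
\]
\end{lemma}

\begin{proof}
Rescale time so that $t_C=1$ and let $\rho=1/(5\ell)$. As a sum of exponentials, $m'$ is log-convex. Interpolating between $1/2$ and $1$ gives $m'(1-\rho)\le Ae^{2\rho\ell}\le3A/2$. For complex $t$ with $|t-1|\le\rho$ we have $|F_i'(t)-F_i'(1)|\le F_i'(1-\rho)-F_i'(1)$, so that
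\begin{equation}\label{eq:deriv}
\sum_i|F_i'(t)-F_i'(1)|\le A/2 .
\end{equation}
In particular, $m'(t)\neq0$ and $|m(t)-C-A(t-1)|\le A|t-1|/2$.

Let $|y-C|<\Lambda/10\le A\rho/2$. Rouch\'e's theorem, comparing $m(t)-y$ with $A(t-1)$, shows that $m(t)=y$ has exactly one root $t_y$ in $|t-1|<\rho$. This root is holomorphic in $y$, is real for real $y$, and satisfies $|t_y-1|\le2|y-C|/A$. By (\ref{eq:deriv}), $\sum_i|F_i'(t)|\le3A/2$, and the last inequality of the lemma follows by integration. The bounds on $p_i$ and $g_n$ hold because $\operatorname{Re}t_y>0$.
\end{proof}

\begin{lemma}\label{lem:Psi}
There is an absolute constant $\kappa\in(0,1/40]$ such that, with $R=\kappa\Lambda$, the following hold for complex $y$ with $|y-C|\le2R$.
\begin{itemize}
\item[(i)] $|g_n'(y)|\le1/R$.
\item[(ii)] If $s=a+\ii\theta$ with $|a|\le1$ and $|\theta|\le\pi$, then
\[
|\Psi_n(s,y)|\le M(s):=K\exp\bigl(2\sigma^2a^2-\sigma^2\theta^2/28\bigr).
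\]
\item[(iii)] If $k\ge1$ and $j=\lfloor k/2\rfloor\le\sigma^2$, then $|b_k(y)|\le K^k\sigma^{2j}/j!$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is Cauchy's inequality, since $3R<\Lambda/10$. Let
\[
f(s,p)=e^{-sp}\bigl(1+(e^s-1)p\bigr).
\]
The entire function $f-1$ vanishes at $p=0$, at $p=1$, and to second order at $s=0$. Hence $f=1+p(1-p)s^2w(s,p)$ with $w$ entire, and there is a constant $K_1$ such that $|\partial f/\partial p|\le K_1|s|^2$ for $|s|\le4$, $|p|\le2$. Choose $\kappa\le1/40$ with $6\kappa K_1\le1/28$. We can write
\begin{equation}\label{eq:prod}
\Psi_n(s,y)=\frac{s\,e^{-sp_n(y)}}{1-e^{-s}}\prod_{i\ne n}f(s,p_i(y)),
\end{equation}
where the first factor is holomorphic and bounded for $|s|\le4$.

For (ii), first take $p\in[0,1]$ and put $v=p(1-p)$, $u=1-p+pe^a$. Since $e^a/u^2\ge1/e$ and $|\sin(\theta/2)|\ge|\theta|/\pi$,
\begin{equation}\label{eq:mod}
|1-p+pe^s|^2=u^2-4ve^a\sin^2(\theta/2)\le u^2(1-v\theta^2/14)^2 .
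\end{equation}
The inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $e^{-ap}u\le1+va^2$. Thus $|f(s,p)|\le1+v(a^2-\theta^2/14)$. Applying this at $p=p_i(C)$, with corresponding value $v_i$, and using the bound on $\partial f/\partial p$, we find
\[
|f(s,p_i(y))|\le\exp\bigl(v_i(a^2-\theta^2/14)+K_1|s|^2|p_i(y)-p_i(C)|\bigr).
\]
Now $\sigma^2-1/4\le\sum_{i\ne n}v_i\le\sigma^2$ and, by Lemma \ref{lem:disc}, $\sum_i|p_i(y)-p_i(C)|\le6\kappa\sigma^2$. Multiplying over $i\ne n$ proves (ii).

For (iii), Cauchy's inequality on $|s|=1$ bounds by $K$ all Taylor coefficients in $s$ of $w(s,p_i(y))$ and of the first factor in (\ref{eq:prod}). Moreover $\sum_i|p_i(y)(1-p_i(y))|\le\sigma^2+30\kappa\sigma^2\le2\sigma^2$. Hence $\Psi_n$ is dominated, coefficient by coefficient, by $K(1-s)^{-1}\exp(2K\sigma^2s^2/(1-s))$. That is,
\[
|b_k(y)|\le K\sum_{l=0}^j\binom{k-l}{l}\frac{(2K\sigma^2)^l}{l!}.
\]
The binomial coefficients are at most $2^k$, and $\sigma^{2l}/l!$ is nondecreasing for $l\le j\le\sigma^2$. This gives (iii).
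\end{proof}

\subsection{Approximating the hit rates}
We can now prove the main result.

\begin{proposition}\label{prop:main}
There is an absolute constant $K_0$ such that, under the independent reference model with any popularity law and any $1\le C<N$,
\[
\max_{1\le n\le N}|h(n)-h_r(n)|\le\bigl(K_0(r+1)\eta\bigr)^{r+1}
\]
for every integer $r\ge0$ with $K_0(r+1)\eta\le1$.
\end{proposition}

\begin{proof}
Fix $n$ and put $k=2r+1$, $a=\sqrt k/\sigma$. We take $K_0\ge2/\kappa$. The hypothesis and (\ref{eq:eta}) then give $k\le R\le\sigma^2$, so $a\le1$. Let
\[
\xi=\Bigl(\frac{k}{aR}\Bigr)^{k+1}=\Bigl(\frac{k\sigma^2}{R^2}\Bigr)^{r+1}\le\Bigl(\frac{2(r+1)\eta}{\kappa^2}\Bigr)^{r+1}.
\]
Call a quantity \emph{negligible} if its modulus is at most $K^k\xi$, with $K$ independent of $K_0$. It suffices to show that $h(n)-h_r(n)$ is negligible.

\smallskip
\emph{A contour integral.}
For $-C<v<N-C$, let $D(v)=\P(X_n(t_{C+v})\ge C)-\ind{v>0}$. The substitution $t=t_{C+v}$ in (\ref{eq:exact}) gives
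\begin{equation}\label{eq:diff}
h(n)-h_0(n)=\int_{-C}^{N-C}g_n'(C+v)D(v)\,dv .
\end{equation}
Let $\Gamma_\pm$ be the segment from $\pm a-\ii\pi$ to $\pm a+\ii\pi$. For an integer $j$, expansion in a geometric series shows that $(2\pi\ii)^{-1}\int e^{sj}(1-e^{-s})^{-1}ds$ equals $\ind{j\ge0}$ along $\Gamma_+$ and $-\ind{j<0}$ along $\Gamma_-$. Setting $j=X_n(t_{C+v})-C$ and taking expectations,
\begin{equation}\label{eq:D}
D(v)=\frac1{2\pi\ii}\int_{\Gamma(v)}e^{sv}\,\Psi_n(s,C+v)\,\frac{ds}s,
\end{equation}
where $\Gamma(v)=\Gamma_+$ for $v\le0$ and $\Gamma(v)=\Gamma_-$ for $v>0$. On this path $|e^{sv}|=e^{-a|v|}$. Also,
\begin{equation}\label{eq:M}
\int_{\Gamma_\pm}M(s)\frac{|ds|}{|s|}\le\frac{Ke^{2k}}{a\sigma}\le Ke^{2k}.
\end{equation}
It follows that
\[
|D(\pm R)|\le Ke^{2k-aR}\le Ke^{2k}\frac{(k+1)!}{(aR)^{k+1}},
\]
which is negligible. The function $|D|$ decreases away from $0$ on either side, and $\int|g_n'|=1$. The part $|v|>R$ of (\ref{eq:diff}) is therefore negligible.

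\smallskip
\emph{Expansion in the cache size.}
Write
\[
\varphi(s,v)=g_n'(C+v)\Psi_n(s,C+v)=\sum_{l\ge0}\varphi_l(s)v^l .
\]
By Lemma \ref{lem:Psi} and Cauchy's inequality, $|\varphi_l(s)|\le2^{-l}M(s)/R^{l+1}$. For every real $v$ this implies
\[
\Bigl|\varphi(s,v)\ind{|v|\le R}-\sum_{l<k}\varphi_l(s)v^l\Bigr|\le\frac{2M(s)|v|^k}{R^{k+1}},
\]
as is seen by summing over $l\ge k$ when $|v|\le R$ and over $l<k$ otherwise.

Insert (\ref{eq:D}) in the part $|v|\le R$ of (\ref{eq:diff}), and replace $\varphi\ind{|v|\le R}$ by the polynomial on the whole real line. By (\ref{eq:M}), the error is at most $Ke^{2k}k!/(aR)^{k+1}$, which is negligible. The integrals in $v$ converge absolutely and are explicit:
\[
\int_{-\infty}^0v^le^{sv}dv=\frac{(-1)^ll!}{s^{l+1}}\ \text{ on }\Gamma_+,\qquad
\int_0^{\infty}v^le^{sv}dv=-\frac{(-1)^ll!}{s^{l+1}}\ \text{ on }\Gamma_- .
\]
Up to a negligible quantity, $h(n)-h_0(n)$ thus equals
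\begin{equation}\label{eq:sum}
\sum_{l<k}\frac{(-1)^ll!}{2\pi\ii}\Bigl(\int_{\Gamma_+}-\int_{\Gamma_-}\Bigr)\frac{\varphi_l(s)}{s^{l+2}}\,ds .
\end{equation}

\smallskip
\emph{Residues.}
Add the two horizontal segments that turn $\Gamma_+-\Gamma_-$ into a positively oriented rectangle. On them $|s|\ge\pi$ and $M(s)\le Ke^{2k-\sigma^2/3}$. Since $k\le R$, we have $\sum_{l<k}l!/R^{l+1}\le1$, so (\ref{eq:sum}) changes by at most $Ke^{2k-\sigma^2/3}$. This is negligible because
\[
e^{-\sigma^2/3}\le\bigl(3(r+1)/\sigma^2\bigr)^{r+1}\le3^k\xi .
\]
The only pole inside the rectangle is $s=0$. The coefficient of $s^{l+1}$ in $l!\,\varphi_l(s)$ is the $l$th derivative of $g_n'b_{l+1}$ at $C$. The sum of the closed integrals is therefore exactly $c_1(n)+\cdots+c_k(n)$.

Only the last of these terms is absent from $h_r(n)$. Since $k$ is odd, Lemma \ref{lem:Psi}(i), (iii) and Cauchy's inequality give
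\[
|c_k(n)|\le\frac{(2r)!}{R^{2r+1}}\,\frac{K^k\sigma^{2r}}{r!}\le K^k\frac{k^r\sigma^{2r}}{R^{2r+1}}=K^k\xi\,\frac{R}{k\sigma^2}\le K^k\xi .
\]
It is negligible too, and the proof is complete.
\end{proof}

\subsection{The first correction}
From (\ref{eq:prod}),
\[
b_1=\tfrac12-p_n,\qquad b_2=\tfrac12\sigma(t_y)^2-p_n(1-p_n)+\tfrac1{12}.
\]
By Cauchy's inequality, the last two terms of $b_2$ contribute $O(R^{-2})=O(\eta^2)$ to $c_2(n)$. Write $\langle\phi(x)\rangle=A^{-1}\sum_ix_ie^{-x_i}\phi(x_i)$. At $y=C$ we have
\[
g_n'=-\frac{x_ne^{-x_n}}A,\qquad g_n''=\frac{x_ne^{-x_n}}{A^2}\bigl(x_n-\langle x\rangle\bigr),\qquad \frac{d}{dy}\sigma(t_y)^2=2\langle e^{-x}\rangle-1 .
\]
When $2K_0\eta\le1$, the case $r=1$ of Proposition \ref{prop:main} thus reads
\begin{equation}\label{eq:first}
h(n)=1-e^{-x_n}-\frac{x_ne^{-x_n}}{A}\Bigl[e^{-x_n}-\langle e^{-x}\rangle+\frac{\sigma^2}{2A}\bigl(x_n-\langle x\rangle\bigr)\Bigr]+O(\eta^2).
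\end{equation}
The correction sums to zero over $n$, as it should, since the hit rates sum to $C$.

\subsection{The distribution of $T_C$}
The analysis of Zipf popularity in \cite{FRR} concerns $T_C=\inf\{t:X(t)=C\}$. It shows that $T_C$ is asymptotically Gaussian and concludes that $\E(e^{-qT_C})$ may be replaced by $e^{-qt_C}$.

The proof of Proposition \ref{prop:main} expands $\E(e^{-qT_C})$ with the same remainder, uniformly in $q>0$. One uses $X$ for $X_n$ and $e^{-qt_y}$ for $g_n$, so that the products in (\ref{eq:Psi}) and (\ref{eq:prod}) run over all $i$ and the factor $e^{-sp_n}$ disappears. The Gaussian limit is governed by the same parameter $\eta$.

\begin{proposition}\label{prop:clt}
Let $\Phi$ be the standard normal distribution function. Under the independent reference model with any popularity law,
\[
\sup_z\Bigl|\P\Bigl(\frac{A(T_C-t_C)}{\sigma t_C}\le z\Bigr)-\Phi(z)\Bigr|\le K\sqrt\eta .
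\]
\end{proposition}

\begin{proof}
Take $t_C=1$, $|z|\le z_0=1/(20\sqrt\eta)$ and $t=1+z\sigma/A$, so that $|t-1|\le\rho=1/(5\ell)$. Schwarz's lemma and (\ref{eq:deriv}) give $|m'(u)-A|\le A|u-1|/(2\rho)$ for $|u-1|\le\rho$. Hence $|m(t)-C-z\sigma|\le2z^2\sigma\sqrt\eta$ and, by (\ref{eq:var}), $|\sigma(t)^2/\sigma^2-1|\le2|z|\sqrt\eta$.

It follows that $z'=(m(t)-C)/\sigma(t)$ satisfies $|z'-z|\le4z^2\sqrt\eta\le|z|/5$, whence $|\Phi(z')-\Phi(z)|\le K\sqrt\eta$. By the Berry--Esseen inequality \cite[Proposition 1]{FRR}, $\P(T_C\le t)=\P(X(t)\ge C)$ is within $1/\sigma(t)\le2\sqrt\eta$ of $\Phi(z')$. The case $|z|>z_0$ follows from monotonicity and $\Phi(-z_0)\le K\sqrt\eta$.
\end{proof}

\section{Zipf popularity}\label{sec:zipf}

\subsection{The exact order of the error}
For a Zipf law the bound becomes explicit at all cache sizes, and none of its exponents can be improved.

\begin{proposition}\label{prop:zipf}
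Consider the independent reference model with $q(n)=n^{-\alpha}$, $\alpha>0$, and let $d=\min(C,N-C)$.

\emph{(a)} There is a constant $K_\alpha$, depending only on $\alpha$, such that $K_0\eta\le K_\alpha/d$. Hence
\[
\max_n|h(n)-h_r(n)|\le\Bigl(\frac{K_\alpha(r+1)}d\Bigr)^{r+1}\qquad\text{whenever }K_\alpha(r+1)\le d.
\]
If $d\ge eK_\alpha$ and $r+1=\lfloor d/(eK_\alpha)\rfloor$, the error is at most $\exp(1-d/(eK_\alpha))$.

\emph{(b)} Fix $r\ge0$ and $0<\delta<1$, and let $C=\lfloor\delta N\rfloor$. For large $N$, the quantity $N^{r+1}\max_n|h(n)-h_r(n)|$ lies between two positive constants.
\end{proposition}

\begin{proof}
(a) Constants may depend on $\alpha$. It suffices to prove that $\eta\le K/d$.

Suppose first that $x_N<1$, and let $j$ be the number of objects with $x_i\ge1$. Each $i>j$ contributes at least $p_i(C)/e$ to $\sigma^2$. There are at least $j/2$ indices with $(j+1)/2\le i\le j$. They satisfy $1\le x_i\le2^\alpha$, so each contributes at least $1/K$. Thus $C\le j+\sum_{i>j}p_i(C)\le K\sigma^2$, and (\ref{eq:eta}) gives $\eta\le K/C$.

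Suppose next that $x_N\ge1$. Since $\sum_ie^{-x_i}=N-C$,
\[
\sigma^2\ge(1-1/e)(N-C),\qquad A\ge x_N(N-C)\ge x_N\sigma^2 .
\]
The indices $i\ge N/2$ show that $A\ge(N/2)\exp(-2^\alpha x_N)$, while $t_Cm'(t_C/2)=\sum_ix_ie^{-x_i/2}\le N$. Hence $\ell\le Kx_N$, so $\Lambda\ge\sigma^2/K$ and $\eta\le K/(N-C)$.

(b) Only the lower bound remains. Constants may now depend on $\alpha$, $\delta$ and $r$, but not on $n$. By (a) and (\ref{eq:eta}), $N/K\le\Lambda\le\sigma^2\le A\le N$. Put $j=r+1$. Part (a), at order $r+1$, gives
\[
h(n)-h_r(n)=c_{2j-1}(n)+c_{2j}(n)+O(N^{-j-1}).
\]

By Lemma \ref{lem:disc} and Cauchy's inequality, the $l$th derivative of $t_y/t_C$ at $C$ is $O(N^{-l})$. The first derivative equals $1/A$. For $x=x_n\ge1$ and $1\le l\le2j$, the chain rule therefore gives
\[
g_n^{(l)}(C)=e^{-x}\bigl[(-x/A)^l+O(x^{l-1}N^{-l})\bigr].
\]
Similarly, Lemma \ref{lem:Psi}(iii) gives $b_k^{(l)}(C)=O(N^{\lfloor k/2\rfloor-l})$ for $k,l\le2j$. In $\log\Psi_n(s,C)$, the coefficient of $s$ is $O(1)$, that of $s^2$ is $\sigma^2/2+O(1)$, and each further one is $O(N)$. Hence $b_{2j}(C)=(\sigma^2/2)^j/j!+O(N^{j-1})$. Leibniz's rule in (\ref{eq:hr}) now yields
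\[
c_{2j-1}(n)+c_{2j}(n)=-\frac{e^{-x}}{j!}\Bigl(\frac{\sigma^2x^2}{2A^2}\Bigr)^j\Bigl(1+O\Bigl(\frac1x\Bigr)+O\Bigl(\frac1N\Bigr)\Bigr).
\]

By \cite[Proposition 3]{FRR}, $t_C/N^\alpha$ tends to a limit $\beta\in(0,\infty)$. For $n=\lceil uN\rceil$ we thus have $x\to\beta u^{-\alpha}$. Fix $u>0$ so small that, for large $N$, $x\ge1$ and the last bracket exceeds $1/2$. Since $\sigma^2/A^2\ge1/(KN)$, the lower bound follows.
\end{proof}

In the regime of \cite{FRR}, then, the error of the Che approximation has exact order $1/N$ and formula (\ref{eq:first}) reduces it to $O(1/N^2)$. By Proposition \ref{prop:clt}, the Gaussian limit holds at rate $O(N^{-1/2})$.

\subsection{Other request processes}\label{sec:stationary}
Suppose now, as in \cite{JNT}, that requests for the objects form independent stationary ergodic simple point processes. Let the inter-request time of object $n$, under its Palm distribution, have tail $G(q(n)t)$, where $G$ is the tail of a law on $(0,\infty)$ with mean $1$.

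The ages $\tau_i$ are still independent, now with $F_i(t)=\int_0^{q(i)t}G(u)\,du$, and (\ref{eq:exact}) holds with the inter-request law of object $n$ in place of the exponential law \cite[Section 2]{JNT}. Define $m$, $\sigma$, $A$, $t_y$ and $p_i$ from these $F_i$, put $g_n(y)=G(q(n)t_y)$, and define $h_r$ by (\ref{eq:Psi}) and (\ref{eq:hr}).

\begin{proposition}\label{prop:stationary}
Assume that $G$ extends holomorphically to a sector $|\arg z|<\omega$, where $0<\omega\le\pi/2$, and satisfies $|G(z)|\le B/(1+|z|)$ there. Let $q(n)=n^{-\alpha}$ and $C=\lfloor\delta N\rfloor$, with $\alpha>0$ and $0<\delta<1$. There is a constant $K$, depending on $G$, $\alpha$ and $\delta$, such that
\[
\max_n|h(n)-h_r(n)|\le\Bigl(\frac{K(r+1)}N\Bigr)^{r+1}\qquad\text{whenever }K(r+1)\le N .
\]
\end{proposition}

\begin{proof}
By increasing $K$ we may assume $N$ is large. Being analytic, nonincreasing and not identically zero, $G$ is positive on $(0,\infty)$. The Riemann sums $m(\beta N^\alpha)/N$ converge to $\int_0^1\int_0^{\beta u^{-\alpha}}G(z)\,dz\,du$, which increases continuously and strictly from $0$ to $1$ with $\beta$. So $t_C/N^\alpha$ has a limit in $(0,\infty)$. The $x_i=q(i)t_C$ with $i\ge N/2$ thus stay in a compact subset of $(0,\infty)$, and both $\sigma^2$ and $A$ are at least $N/K$.

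Rescale time so that $t_C=1$. On the disc $|t-1|\le\frac12\sin\omega$, each $F_i'(t)=x_iG(x_it)$ is holomorphic and bounded by $2B$. By Cauchy's inequality, the left side of (\ref{eq:deriv}) is at most $KN\rho$ for $|t-1|\le\rho\le\frac14\sin\omega$. We can therefore choose $\rho\le1/5$, independent of $N$, such that (\ref{eq:deriv}) and $|F_i(t)|\le2$ hold for $|t-1|\le\rho$.

The rest of the proof of Lemma \ref{lem:disc} gives its conclusions with $\Lambda=\min(\sigma^2,5\rho A)\ge N/K$, except that now $|g_n|\le B$. The proofs of Lemma \ref{lem:Psi} and Proposition \ref{prop:main} use only these conclusions, the inequalities $\Lambda\le\sigma^2\le\min(C,N-C)$, the independence of the $\tau_i$, and the fact that $g_n$ decreases from $1$ to $0$. They apply with the bounds involving $g_n'$ multiplied by $B$, and with $\eta=\sigma^2/\Lambda^2\le K/N$.
\end{proof}

The hypothesis covers gamma, Weibull, lognormal and phase-type inter-request times. Already for $r=0$, the proposition improves the rate $O(\sqrt{\log C/C})$ of \cite{JNT} to $O(1/C)$ for these models.

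\section{Arbitrary accuracy for any popularity law}\label{sec:any}

We return to the independent reference model. A large cache does not by itself make the Che approximation accurate for every object. Take $C-1$ objects whose popularity tends to infinity and two more of popularities $2$ and $1$. The hit rate of the object of popularity $2$ tends to $2/3$, while its approximation tends to $(\sqrt5-1)/2\approx0.618$, whatever the value of $C$. The approximation of this section covers such cases too.

\subsection{A short Fourier sum}
Fix an integer $L\ge1$ and let $W=2\lceil3\sigma\sqrt L+11L\rceil$. Since $W\le6\sigma\sqrt L+24L$,
\begin{equation}\label{eq:wide}
W>100L\quad\text{implies}\quad\sigma^2\ge\frac{W^2}{64L}\ge\frac{3W}2 .
\end{equation}
Let $t_\pm=t_{C\pm W/2}$, with $t_-=0$ if $C\le W/2$ and $t_+=\infty$ if $C+W/2\ge N$. Between $t_-$ and $t_+$ we have $|m(t)-C|\le W/2$. With $\theta_k=\pi k/W$, define
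\begin{equation}\label{eq:S}
S_n(t)=\frac12+\frac1W\sum_{\substack{k\text{ odd}\\|k|<\min(W,100L)}}\frac{e^{-\ii\theta_kC}}{1-e^{-\ii\theta_k}}\prod_{i\ne n}\bigl(1+(e^{\ii\theta_k}-1)F_i(t)\bigr).
\end{equation}

\begin{lemma}\label{lem:fourier}
The probability $\P(X_n(t)\ge C)$ is within $3e^{-L}$ of $0$ for $t<t_-$, of $S_n(t)$ for $t_-\le t\le t_+$, and of $1$ for $t>t_+$.
\end{lemma}

\begin{proof}
For $t_-\le t\le t_+$, the mean of $X_n(t)$ is within $1\le W/4$ of $m(t)$ and, by (\ref{eq:var}), its variance is at most $\sigma^2+W/2$. Bernstein's inequality gives
\[
\P\bigl(|X_n(t)-m(t)|\ge W/2\bigr)\le2\exp\Bigl(-\frac{(W/4)^2}{2(\sigma^2+W/2+W/12)}\Bigr)\le2e^{-L},
\]
because $W^2\ge36\sigma^2L+22LW$. Applied at $t_\pm$, this proves the first and third assertions by monotonicity. It also shows that $\P(|X_n(t)-C|\ge W)\le2e^{-L}$ between $t_-$ and $t_+$.

Fourier inversion modulo $2W$ gives, for integers $-W\le j<W$,
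\[
\ind{j\ge0}=\frac12+\frac1W\sum_{k\text{ odd},\,|k|<W}\frac{e^{\ii\theta_kj}}{1-e^{-\ii\theta_k}} .
\]
By periodicity the right side is $0$ or $1$ for every integer $j$. Its expectation at $j=X_n(t)-C$ is therefore within $2e^{-L}$ of $\P(X_n(t)\ge C)$. If $W\le100L$, this expectation is $S_n(t)$.

If $W>100L$, the variance of $X_n(t)$ is at least $\sigma^2-W/2-1/4\ge\sigma^2/2$. By the identity in (\ref{eq:mod}) with $a=0$, and by (\ref{eq:wide}),
\[
|\E(e^{\ii\theta_kX_n(t)})|\le e^{-\sigma^2k^2/W^2}\le e^{-|k|}\qquad\text{for }100L<|k|<W.
\]
As $W|1-e^{-\ii\theta_k}|\ge2|k|$, the terms omitted from (\ref{eq:S}) total at most $e^{-L}$.
\end{proof}

\subsection{Choosing the integration intervals}
Let $\Delta=t_+-t_-$. By (\ref{eq:exact}) and Lemma \ref{lem:fourier}, $1-h(n)$ is within $3e^{-L}$ of
\begin{equation}\label{eq:window}
e^{-q(n)t_+}+\int_0^\Delta S_n(t_-+z)\,q(n)e^{-q(n)(t_-+z)}\,dz .
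\end{equation}
Divide $(0,\Delta)$ into cells $[u,2u]$, where $u=2^{-j}\Delta$, $j\ge1$, if $\Delta<\infty$, and $u=2^j$, $j\in\mathbb Z$, otherwise. The window may span arbitrarily many time scales, but few of them matter.

Let $Q$ consist of the popularities with $1/\Delta<q(i)<1/t_-$, together with $1/\Delta$ if $\Delta<\infty$ and $1/t_-$ if $t_->0$. \emph{Retain} a cell if $e^{-2L}\le qu\le L$ for some $q\in Q$.

\begin{lemma}\label{lem:cells}
The set $Q$ has $O(L)$ elements and $O(L^2)$ cells are retained. For each $n$, the integral of $q(n)e^{-q(n)(t_-+z)}$ over the other cells is at most $2e^{-L}$.
\end{lemma}

\begin{proof}
An object with $1/\Delta<q(i)<1/t_-$ contributes $e^{-q(i)t_-}(1-e^{-q(i)\Delta})>1/5$ to $m(t_+)-m(t_-)\le W$. If $W\le100L$, there are thus at most $500L$ such objects. If $W>100L$, then (\ref{eq:var}) and (\ref{eq:wide}) show that $0<t_-<t_+<\infty$ and
\[
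m(2t_-)-m(t_-)=\sigma(t_-)^2\ge\sigma^2-W/2\ge W .
\]
So $\Delta\le t_-$ and there is no such object. Each element of $Q$ accounts for $O(L)$ cells, which proves the first assertion.

Let $q=q(n)$. If $q\in Q$, the discarded cells lie in $z<2e^{-2L}/q$ or $z>L/q$. If $q\le1/\Delta$, they lie in $z<2e^{-2L}\Delta$. If $q\ge1/t_-$, they lie in $z<2e^{-2L}t_-$ or $z>Lt_-$, and we use $qt_-e^{-qt_-}\le1$ on the first of these ranges. In each case the integral is at most $2e^{-2L}+e^{-L}\le2e^{-L}$.
\end{proof}

\subsection{Accuracy and cost}
We use Fej\'er's first quadrature rule with $J$ nodes. It has positive weights, is exact for polynomials of degree less than $J$, and its nodes and weights are given by explicit trigonometric formulas requiring $O(J^2)$ operations \cite{DR}. Define $1-\tilde h(n)$ by applying this rule to each retained cell in (\ref{eq:window}) and dropping the other cells. An \emph{operation} means an arithmetic operation, comparison, integer part or elementary function, evaluated exactly on real numbers.

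\begin{proposition}\label{prop:any}
There is an absolute integer constant $K_2$ such that, for every integer $L\ge1$ and $J=K_2L$, under the independent reference model with any popularity law and any $1\le C<N$,
\[
\max_n|h(n)-\tilde h(n)|\le10e^{-L}.
\]
Given $t_C$, $t_-$ and $t_+$, all $N$ values $\tilde h(n)$ can be computed in $O(NL^4)$ operations.
\end{proposition}

\begin{proof}
Let $|\arg z|\le\pi/4$ and $\operatorname{Re}z\le2\Delta$. Integration along the ray from $0$ to $z$ gives $|1-e^{-qz}|\le\sqrt2\,(1-e^{-q\operatorname{Re}z})$ for $q>0$. By concavity of $m$,
\[
\sum_i|F_i(t_-+z)-F_i(t_-)|\le\sqrt2\,\bigl(m(t_-+\operatorname{Re}z)-m(t_-)\bigr)\le2\sqrt2\,W .
\]
Each factor of the products in (\ref{eq:S}) has modulus at most $1$ at $t_-$. At $t_-+z$ its modulus is thus at most $1+|\theta_k||F_i(t_-+z)-F_i(t_-)|$. Since $|\theta_k|W\le100\pi L$, we conclude that $|S_n(t_-+z)|\le e^{KL}$.

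For a cell $[u,2u]$, the disc $|z-3u/2|\le u$ lies in the region just considered, and $\operatorname{Re}z\ge u/2$ on it. With $q=q(n)$, the integrand of (\ref{eq:window}) is bounded there by $qe^{-qu/2}e^{KL}$. On the cell, it differs from its Taylor polynomial of degree $J-1$ at $3u/2$ by at most $2^{1-J}$ times this bound. The rule is exact on that polynomial and has positive weights of total $u$. The quadrature errors therefore sum to at most
\[
2^{2-J}e^{KL}\sum_u qu\,e^{-qu/2}\le2^{3-J}e^{KL}\int_0^\infty qe^{-qz/2}dz=2^{4-J}e^{KL}.
\]
This is at most $e^{-L}$ for $K_2$ large enough.

By Lemma \ref{lem:fourier}, $|S_n|\le3$ between $t_-$ and $t_+$. By Lemma \ref{lem:cells}, the discarded cells then contribute at most $6e^{-L}$. Adding the error $3e^{-L}$ in (\ref{eq:window}) gives the stated bound.

There are $O(L^2)$ cells, $O(L)$ nodes per cell and $O(L)$ frequencies. For each node and frequency, the $N$ products in (\ref{eq:S}) are obtained from prefix and suffix products in $O(N)$ operations.
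\end{proof}

\section{Conclusion}

For independent references, the Che approximation is the leading term of an explicit expansion of the LRU hit rates, controlled by the parameter $\eta$ whenever this is small. For Zipf popularity and a cache proportional to the catalogue, each correction gains exactly one power of $N$, and suitable truncation leaves an exponentially small error. Whether or not $\eta$ is small, any prescribed accuracy can be reached from three roots of the Che equation at a further cost linear in the catalogue size. We have not optimized the constants or carried out numerical experiments. Formula (\ref{eq:first}), which needs only four additional sums over the catalogue, is the natural first candidate for practical use.

\end{document}
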